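# Optimal convergence rate of adaptive stabilizing control for $N$-level quantum systems under non-demolition measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback can stabilize an eigenstate of a continuously measured quantum system exponentially fast if the model is known accurately enough. We determine the best rate when it is not. We treat nondegenerate diffusive non-demolition measurements, one bounded control that connects all levels, and any compact set of models in which the set of output signals determines the target's signal. One adaptive controller achieves mean infidelity at most $(\kappa+o(1))/t$ for every model in the set, where $\kappa$ depends on the model through a variational formula. No controller with subpolynomial worst-case cumulative infidelity improves $\kappa$ at any model. The constant is positive whenever an imperfectly detected model in the set produces the target's signal at a wrong level. For one output channel, the order $1/t$ is also attained without prior bounds on the parameters.

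## I. INTRODUCTION

Measurement-based feedback can prepare a chosen eigenstate of a quantum non-demolition (QND) measurement [2]. The parameters of the measurement are never known exactly, and this has been addressed in two ways. Robust controllers keep exponential convergence within a restricted range of parameters [3]–[5]. Adaptive controllers try to remove the restriction by learning.

Enami and Ohki [1] proposed an adaptive controller for angular momentum systems. They proved local convergence under assumptions on the trajectories and left global convergence for future work. A recent review [6] names the conflict between regulation and identification as a research problem.

The conflict arises as follows. A system resting at one level emits a constant signal in white noise, and another model may emit the same signal at a wrong level. To exclude that model, the controller must disturb the state it has prepared. We determine how much disturbance is necessary, including the leading constant.

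### A. Contributions

The results hold for the nondegenerate QND systems with bounded control of Section II.

- For every compact model set satisfying the labeling condition (L), the optimal decay of the mean infidelity is $\kappa/t$, among controllers with subpolynomial worst-case cumulative infidelity. One controller attains it for all models in the set (Theorem 7).
- For one channel and a target specified by the rank of its signal, a controller knowing only $N$ and that rank achieves $O(1/t)$ with an explicit constant. For $N=2$ the constant is optimal in the same sense (Theorem 8).
- Information against an imperfectly detected model that can imitate the target's signal is bounded linearly by the cumulative infidelity (Theorem 5). Under imperfect detection, almost sure stabilization therefore prevents consistent discrimination between models with the same target signal (Corollary 6).

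### B. Organization

Section II formulates the problem. Section III gives the controller and the results, and Section IV applies them to the system of [1]. Section V concludes. The Appendix proves Theorem 5.

### C. Notation

We write $\mathrm i=\sqrt{-1}$, $X^*$ for the adjoint, $[X,Y]=XY-YX$, and $\|\cdot\|_{\rm Tr}$ for the trace norm. Levels are numbered $0,\dots,N-1$ with $N\ge2$, and $\Pi_j$ is the projector on level $j$. Every state satisfies $\|\rho-\Pi_j\|_{\rm Tr}\le2\sqrt{1-\rho_{jj}}$. We put $\mathbb E[X;A]=\mathbb E[X1_A]$. Positive constants $c,C$ may change from line to line. Relative entropy is denoted by $D$, and for every event $A$,
$$D(\mathbb P\|\mathbb P')\ge \mathbb P(A)\log\frac1{\mathbb P'(A)}-\log2. \tag{1}$$

## II. PROBLEM FORMULATION

### A. Measurement-based Feedback Quantum Systems

A *model* $p$ consists of a real matrix $H_0=\mathrm{diag}(h_j)$, a Hermitian matrix $H_1$, and vectors $\ell_j,\nu_j\in\mathbb R^d$. Its state and output obey
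$$
\begin{aligned}
d\rho_{jm}&=\big(\mathrm iu[H_1,\rho]_{jm}-\gamma_{jm}\rho_{jm}\big)dt+\rho_{jm}(\ell_j+\ell_m-2x)\cdot dw,\\
dy&=2x\,dt+dw,\qquad x=\textstyle\sum_j\rho_{jj}\ell_j,\\
\gamma_{jm}&=-\mathrm i(h_j-h_m)+\tfrac12|\ell_j-\ell_m|^2+\tfrac12|\nu_j-\nu_m|^2,
\end{aligned}\tag{2}
$$
where $w$ is a standard Wiener process. This covers the stochastic master equation with real diagonal measurement operators $L_1,\dots,L_d$ and efficiencies $\eta_c$: take $\ell_j=(\sqrt{\eta_c}(L_c)_{jj})_c$ and $\nu_j=(\sqrt{1-\eta_c}(L_c)_{jj})_c$.

We always assume that the *signals* $\ell_j$ are distinct and that the graph of nonzero off-diagonal entries of $H_1$ is connected. A model is *lossy* if the $\nu_j$ are distinct, which holds when all $\eta_c<1$. The target level is $\bar n$, and the *infidelity* is $e(t)=1-\rho_{\bar n\bar n}(t)$.

Fix $\bar u>0$. A *controller* is a process with $|u|\le\bar u$ that is progressively measurable for the filtration $\mathcal F_t$ generated by $y$ and an independent random seed.

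The closed loop is defined by the usual linear filter [13]. Let $\mathbb Q_\mu$ be the law under which $y(t)-2\mu t$ is a Wiener process, and solve
$$d\sigma_{jm}=\big(\mathrm iu[H_1,\sigma]_{jm}-\gamma_{jm}\sigma_{jm}\big)dt+\sigma_{jm}(\ell_j+\ell_m-2\mu)\cdot(dy-2\mu\,dt) \tag{3}$$
with $\sigma(0)=\rho(0)$. Then $d\mathbb P=\mathrm{Tr}\,\sigma(t)\,d\mathbb Q_\mu$ on $\mathcal F_t$ and $\rho=\sigma/\mathrm{Tr}\,\sigma$, for any choice of $\mu$. We use two standard consequences.

**(F1)** Given the past, probabilities of future events and future mean infidelities are affine functions of the present state, with values in $[0,1]$. For a fixed controller and a bounded horizon, probabilities and mean infidelities are continuous in $p$, by Gronwall's inequality in $L^2(\mathbb Q_0)$.

**(F2)** If $u=0$, then $\mathbb E[\rho_{jj}(t);A]=\rho_{jj}(0)\mathbb Q_{\ell_j}(A)$ for $A\in\mathcal F_t$, so the output law is a mixture of the $\mathbb Q_{\ell_j}$ [14]. Moreover $\mathbb E_{\mathbb Q_\mu}|\sigma_{jm}(t)|\le\exp(-t\,\mathrm{Re}\,\gamma_{jm})$.

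### B. Previous Work

Liang, Amini and Mason [3] stabilize angular momentum systems when the nominal measurement strength is close enough to the true one. Sufficient conditions for several channels and time-varying perturbations are given in [4], [5]. Parameter estimation under QND measurement is studied in [7]. Switching on output averages is tested numerically in [15], and impossibility results for noncommuting measurements appear in [16]. These works do not give an optimal rate for adaptive stabilization.

The failure of identification in closed loop is classical [10]. Our constant and the change-of-measure lower bound follow Lai and Robbins [8] and Graves and Lai [9]. Their theorems concern bandits and observed Markov chains. Here the state is hidden, and the input may be an arbitrarily weak coherent probe correlated with the noise. Our controller combines the switching idea of [2] with the estimate-then-verify principle of [11], [17].

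Yuan and Shi [12] bound information by regret in another quantum problem, where the plant is prepared afresh in each round and one phase is unknown. Our plant is a single trajectory with no external reset.

### C. Problem Statement

The unknown model lies in a compact set $\Theta$. Let $\Lambda(p)=\{\ell_0(p),\dots,\ell_{N-1}(p)\}$, and let $\Delta>0$ be the smallest distance between two signals of one model in $\Theta$. We assume:

**(L)** If $p,q\in\Theta$ and $\Lambda(p)=\Lambda(q)$, then $\ell_{\bar n}(p)=\ell_{\bar n}(q)$.

This is automatic if $d=1$ and the levels are numbered by decreasing signal.

The initial state is also unknown, so we measure performance by
$$\bar e_p(t)=\max_{\rho(0)}\mathbb E\,e(t),\qquad R_p(T)=\max_{\rho(0)}\mathbb E\int_0^Te\,dt .$$
A controller is *uniformly good* on $\Theta$ if $\sup_{p\in\Theta}R_p(T)=O(T^a)$ for every $a>0$. This excludes controllers that gamble on one model.

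An *alias* of $p$ is a pair $(q,n)$ with $q\in\Theta$, $n\ne\bar n$ and $\ell_n(q)=\ell_{\bar n}(p)$. The aliases form a compact set $\mathcal A(p)$.

An *experiment* $\pi$ is a controller together with a bounded stopping time $\tau$. Let $\mathbb P^\pi_{q,n}$ be its law on $\mathcal F_\tau$ for the model $q$ started at $\Pi_n$. Its cost and its information are
$$c_p(\pi)=\mathbb E^\pi_{p,\bar n}\int_0^\tau e\,dt,\qquad I_p(\pi)=\inf_{(q,n)\in\mathcal A(p)}D(\mathbb P^\pi_{p,\bar n}\|\mathbb P^\pi_{q,n}),$$
with $\inf\emptyset=\infty$. The asymptotic cost of a unit of information is
$$\kappa(p)=\liminf_{\lambda\to\infty}\frac1\lambda\inf\{c_p(\pi):I_p(\pi)\ge\lambda\}. \tag{4}$$
It depends on $\Theta$ and $\bar u$. The problem is to attain it without knowing $p$, and to decide whether coherent probing can make it zero.

## III. PROPOSED METHOD AND THEORETICAL RESULTS

### A. Proposed Adaptive Control Method

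To *kick* is to apply $u=\bar u$ for unit time. To *listen* is to apply $u=0$, and $Y(s)$ denotes the output increment after listening for time $s$. Fix $\beta$ so that, with probability at least $1/2$, $|w(s)|<\beta+\Delta s/2$ for all $s\ge0$.

The routine $\mathrm{Return}(\mu,T)$ repeats the following round: kick, then listen until $|Y(s)-2\mu s|\ge\beta+\Delta s$ or $s=T$. It ends when a listening period reaches length $T$.

**Lemma 1.** There are positive constants $c_0,C_0,c,C$ such that, for all $p\in\Theta$, all initial states and all $T>0$:

1. After a kick, $\mathbb E\rho_{jj}\ge c_0$ for every $j$.
2. Suppose $|\mu-\ell_n|\le\Delta/4$. Each round of $\mathrm{Return}(\mu,T)$ is the last with conditional probability at least $c_0/2$. The mean duration is at most $T+C_0$, and the final state satisfies $\mathbb E\|\rho-\Pi_n\|_{\rm Tr}\le C\exp(-cT)$. If $n=\bar n$, the mean of $\int e\,dt$ over the routine is at most $C_0$.

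*Proof.* 1) Let $X_a$ range over the diagonal matrices formed by the components of $(\ell_j)_j$ and $(\nu_j)_j$. During a kick, the mean state solves $\dot\varrho=G\varrho+\varrho G^*+\sum_aX_a\varrho X_a$, where $G=\mathrm i(H_0+\bar uH_1)-\frac12\sum_aX_a^2$.

Take $\phi\in\ker\varrho(1)$ and $0\ne\psi\in\mathrm{ran}\,\varrho(0)$. Every term of the Dyson series is positive semidefinite, so
$$\phi^*\exp(G)X_{a_m}(t_m)\cdots X_{a_1}(t_1)\psi=0,\qquad X_a(t)=\exp(-tG)X_a\exp(tG).$$
This holds for all $m\ge0$ and ordered times in $[0,1]$, hence for all real times by analyticity.

The unital algebra generated by the $X_a(t)$ contains every $\Pi_j$, since the signals are distinct. Differentiation shows that it contains every $[X_a,H_1]$. By connectedness it is the full matrix algebra, so $\phi=0$. Thus $\varrho(1)>0$, and compactness gives $c_0$.

2) Under $\mathbb Q_{\ell_n}$ we have $|Y(s)-2\mu s|\le|w(s)|+\Delta s/2$. The boundary is never crossed with probability at least $1/2$, and is first crossed after time $s$ with probability at most $C\exp(-cs)$.

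Under $\mathbb Q_{\ell_j}$ with $j\ne n$, we have $|Y(s)-2\mu s|\ge3\Delta s/2-|w(s)|$. Listening then lasts until $s$ with probability at most $C\exp(-cs)$.

By (F2) and part 1, each round is the last with probability at least $c_0/2$. Also, the mean time per round spent in interrupted listening is bounded, and
$$\mathbb E[1-\rho_{nn}(s);\ \text{listening lasts until }s]\le C\exp(-cs).$$
Sum these bounds over the rounds, whose mean number is at most $2/c_0$. The trace norm bound follows by Jensen's inequality. ∎

A *finite experiment* also has an $\mathcal F_\tau$-measurable outcome with finitely many values. Let $I_p^\circ(\pi)$ be defined like $I_p(\pi)$, using only the laws of the outcome. For a list $\pi_1,\pi_2,\dots$ of finite experiments, let $f_i(q,n)$ be the outcome law under $\mathbb P^{\pi_i}_{q,n}$.

**Lemma 2.** There is a countable list of finite experiments such that, for every $p\in\Theta$ and $r>\kappa(p)$, some index $i$ satisfies:

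1. $c_p(\pi_i)+C_0<rI_p^\circ(\pi_i)$.
2. $c_q(\pi_i)=c_p(\pi_i)$ for every $q\in\Theta$ with $\ell_{\bar n}(q)=\ell_{\bar n}(p)$ and $f_j(q,\bar n)=f_j(p,\bar n)$ for all $j$.

*Proof.* By (4), there are $\lambda>1$ and $\pi$ with $I_p(\pi)\ge\lambda$ and $c_p(\pi)+C_0<r(\lambda-1)$. Relative entropy is a supremum over finite partitions, so each alias has a partition on which it exceeds $\lambda-1$. By (F1) and lower semicontinuity, the same partition works for nearby aliases. A common refinement of finitely many partitions gives $I^\circ_p(\pi)\ge\lambda-1$.

The map $p\mapsto I_p^\circ(\pi)$ is lower semicontinuous, because $\Theta$ is compact and the alias relation is closed. Hence the inequality in part 1 holds on a relatively open set of models. For each rational $r$, countably many such sets cover $\{\kappa<r\}$, by the Lindelöf property. Collect the corresponding experiments.

For each of them, add the following experiments, indexed by a rational $s\ge0$, a positive integer $T$ and an open rational box $B$. Run it until $s\wedge\tau$. If $\tau>s$, listen for time $T$. Report whether $\tau>s$ and $Y(T)/2T\in B$.

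Let $T\to\infty$ and use (F2). The probability of a positive report tends to $\mathbb E[\rho_{\bar n\bar n}(s);\tau>s]$ for a small box around $\ell_{\bar n}$, and to $\mathbb P(\tau>s)$ for a large box. So the right-continuous function $s\mapsto\mathbb E[e(s);\tau>s]$ is the same for $p$ and $q$. Its integral is the cost. ∎

The controller works in stages. For a large integer $k$, put
$$\varepsilon=k^{-1/10},\qquad \lambda_k=2k+8 .$$
Let $\mathcal I_k$ consist of the $i\le\log k$ for which both the maximal duration and the number of outcomes of $\pi_i$ are at most $\log k$. Outcome laws are compared in the maximum norm. **Stage $k$** ignores the earlier record and proceeds as follows.

1. Listen for time $k^3$. Let $\mu$ be $Y(k^3)/2k^3$, rounded to a lattice with error at most $\varepsilon/2$. Put
$$\hat{\mathcal A}=\{(q,n):q\in\Theta,\ n\ne\bar n,\ |\ell_n(q)-\mu|\le\varepsilon\}.$$
If this set is empty, stop. Below, a *trial* of $\pi_i$ is a run of $\pi_i$ with a fresh seed, followed by $\mathrm{Return}(\mu,k^3)$.

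2. Make $\lceil\sqrt k\rceil$ trials of each $\pi_i$, $i\in\mathcal I_k$, and let $\hat f_i$ be the empirical outcome law. Let $\hat\Theta$ consist of the $q\in\Theta$ with $|\ell_{\bar n}(q)-\mu|\le\varepsilon$ and $\|f_i(q,\bar n)-\hat f_i\|\le\varepsilon$ for all $i\in\mathcal I_k$.

3. Put $\hat c_i=\sup_{q\in\hat\Theta}c_q(\pi_i)$, with $\sup\emptyset=0$, and
$$\hat I_i=\min\Big\{\log k,\ \inf_{\|f-\hat f_i\|\le2\varepsilon,\ (q,n)\in\hat{\mathcal A}}D\big(f\|f_i(q,n)\big)\Big\}.$$
Among the $i\in\mathcal I_k$ with $\hat I_i\ge1/\log k$, choose one minimizing $(\hat c_i+C_0)/\hat I_i$. If there is none, go to step 5.

4. Make $\lceil\lambda_k/\hat I_i\rceil$ new trials of $\pi_i$. If their empirical law is within $2\varepsilon$ of $\hat f_i$, stop.

5. Repeat $k^3$ times: kick, listen for time $k^3$, and record $Y(k^3)/2k^3$. In a fixed dense sequence of $\Theta$, take the first $q$ for which $\Lambda(q)$ is at Hausdorff distance less than $\varepsilon_0$ from the recorded set. If there is one, run $\mathrm{Return}(\ell_{\bar n}(q),k^3)$. Stop.

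Here $\varepsilon_0>0$ is chosen so that models whose signal sets are within $2\varepsilon_0$ have target signals within $\Delta/4$. It exists by (L) and compactness. The choices in step 3 depend on countably valued data, so they are measurable.

The stage is cut off after time $k^9$. After it stops, $u=0$ until the next stage. For $k\ge k_0$, with $k_0$ large, stage $k$ starts at
$$t_k=\exp\big((k+\xi)^2\big), \tag{5}$$
where $\xi$ is drawn once from the density $\varphi(s)=(1-|s-1|)_+$. The random offset spreads the cost of the stages evenly in logarithmic time.

### B. Asymptotic Property of a Stage

We first bound $\kappa$ by a linear program.

**Proposition 3.** Suppose that $s_j\ge0$, $j\ne\bar n$, satisfy
$$2\sum_{j\ne\bar n}s_j\,\mathrm{dist}\big(\ell_j(p),\Lambda(q)\big)^2\ge1\quad\text{for all }(q,n)\in\mathcal A(p). \tag{6}$$
Then $\kappa(p)\le\sum_js_j$. Such numbers exist, so $\kappa(p)<\infty$.

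*Proof.* Fix $\epsilon>0$. For each $j$ with $s_j>0$ in turn, run $\mathrm{Return}(\ell_j(p),\lambda s_j)$, giving up after $m$ rounds. This experiment costs at most $\lambda\sum_j s_j+NC_0$.

Let $A$ be the event that every routine finishes, with its last average $Y(\lambda s_j)/2\lambda s_j$ within $\epsilon$ of $\ell_j(p)$. For a large fixed $m$ and all large $\lambda$, it has probability at least $1-\epsilon$ under $p$. Under an alias, (F2) and the Gaussian tail bound give probability at most
$$m^N\exp\Big(-2\lambda\sum_js_j\big(\mathrm{dist}(\ell_j(p),\Lambda(q))-\epsilon\big)_+^2\Big)\le m^N\exp\big(-\lambda(1-C\epsilon)\big).$$
Apply (1), and let $\lambda\to\infty$ and then $\epsilon\to0$.

An alias has $\ell_{\bar n}(q)\ne\ell_{\bar n}(p)$, so $\Lambda(q)\ne\Lambda(p)$ by (L). The sum of the squared distances is therefore positive on the compact set $\mathcal A(p)$. Large equal $s_j$ satisfy (6). ∎

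Let $\Gamma_k(p)$ be the mean of $\int_0^{k^9}e\,dt$ when stage $k$ starts at time $0$ from $\Pi_{\bar n}$.

**Proposition 4.**

1. For all large $k$, uniformly in $p\in\Theta$ and the initial state, stage $k$ satisfies
$$\mathbb E\,e(k^9)\le\exp(-\lambda_k)\,e(0)+\exp(-k^{5/2}). \tag{7}$$
2. If $p_k\to p$ in $\Theta$, then $\limsup_k\Gamma_k(p_k)/2k\le\kappa(p)$.
3. If $\mathcal A(p)=\emptyset$, then $\sum_k\Gamma_k(p)<\infty$.

*Proof.* Call a quantity *negligible* if it is $O(\exp(-ck^{14/5}))$ uniformly on $\Theta$.

By (F2), the off-diagonal entries of the initial state have a negligible effect after step 1. By linearity we may therefore start from some $\Pi_n$. Then $|\mu-\ell_n|\le\varepsilon$ except with negligible probability, and we condition on such a $\mu$.

Consider the *ideal stage*, in which the state is replaced by $\Pi_n$ at the end of each trial. There are at most $k^2$ trials. Introduce the replacements one at a time. By (F1) and Lemma 1, each changes any probability or mean infidelity by at most $C\exp(-ck^3)$. It thus suffices to study the ideal stage, where the trials of $\pi_i$ have independent outcomes with law $f_i(p,n)$.

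Two further failures are negligible.

- In step 5, each recorded point is within $\varepsilon_0/2$ of some signal, except with probability $C\exp(-ck^3)$. It is that close to any given signal with conditional probability at least $c_0/2$. Hence, up to a negligible probability, $q$ exists and $|\ell_{\bar n}(q)-\ell_{\bar n}(p)|\le\Delta/4$.
- Up to a negligible probability, no Return takes more than $k^3$ rounds. The stage then lasts $O(k^8)$ and is not cut off.

1) If $n=\bar n$, the final mean infidelity is negligible on every branch. If $n\ne\bar n$, then $(p,n)\in\hat{\mathcal A}$, and the only other contribution comes from stopping in step 4.

We use Csiszár's inequality [18]: the empirical law of $m$ independent samples from $f_0$ lies in a closed convex set $\mathcal C$ with probability at most $\exp(-m\inf_{f\in\mathcal C}D(f\|f_0))$. Given steps 1–3, the probability of stopping in step 4 is therefore at most $\exp(-\lceil\lambda_k/\hat I_i\rceil\hat I_i)\le\exp(-\lambda_k)$. This proves (7).

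2) Take the model $p_k$ and $n=\bar n$. By Hoeffding's inequality, except with probability $O(\exp(-k^{1/4}))$, all empirical laws in steps 2 and 4 are within $\varepsilon$ of the true laws. The exceptional event costs $o(1)$, since the stage lasts at most $k^9$.

Suppose the laws of step 2 are accurate in this sense, so that $p_k\in\hat\Theta$. Fix $r>\kappa(p)$ and an index $i$ from Lemma 2. Along any sequence of such data, each limit point $q$ of the sets $\hat\Theta$ satisfies the hypothesis of Lemma 2.2. Hence $\limsup\hat c_i\le c_p(\pi_i)$.

Each limit point of the sets $\hat{\mathcal A}$ is an alias of $p$. Lower semicontinuity gives $\liminf\hat I_i\ge I_p^\circ(\pi_i)>0$. So for large $k$, uniformly over these data, the index $i$ is eligible and the minimum in step 3 is less than $r$.

Step 2 costs $O(\sqrt k\log^2k)$. Step 4 has conditional mean cost at most $r\lambda_k+\log k+C_0$. Step 5 occurs only on the exceptional event. Thus $\Gamma_k(p_k)\le2rk+o(k)$.

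3) By compactness, for large $k$ the set $\hat{\mathcal A}$ is empty whenever $|\mu-\ell_{\bar n}(p)|\le\varepsilon$. Hence $\Gamma_k(p)$ is negligible. ∎

### C. Information–Disturbance Inequality

Waiting near the target is almost free, so a long, weak probe might seem to give information at no cost. The next theorem rules this out.

**Theorem 5.** Let $p$ be a model, and let $q$ be a lossy model with $\ell_n(q)=\ell_{\bar n}(p)$, where $n=\bar n$ is allowed. Let $\mathbb P$ be the law of $p$ from any initial state, and $\mathbb P'$ the law of $q$ from a state $\rho'$ with $\rho'_{nn}>0$. There is $C$ such that, for every controller and every bounded stopping time $\tau$,
$$D\big(\mathbb P|_{\mathcal F_\tau}\|\mathbb P'|_{\mathcal F_\tau}\big)\le C\Big(1+\mathbb E\int_0^\tau e\,dt\Big). \tag{8}$$
Here $e$ and $\mathbb E$ refer to $p$. If $p$ is also lossy, then (8) holds with $1_{\{e\ge\delta\}}$ in place of $e$, for some $\delta>0$ depending only on $p$ and $\bar u$.

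*Proof.* The proof is in the Appendix. ∎

**Corollary 6.** In Theorem 5 let both models be lossy. For any controller and any $A\in\mathcal F_\infty$,
$$\mathbb P(A\cap\{e(t)\to0\})>0\quad\Longrightarrow\quad\mathbb P'(A)>0 .$$
In particular, suppose $\mathbb P(e(t)\to0)>0$. Then no parameter that differs between $p$ and $q$ has an estimator consistent under both laws. If $n\ne\bar n$, the state of $q$ fails to converge to the target with positive probability.

*Proof.* Let $\tau_m$ be the first time at which $\int_0^t1_{\{e\ge\delta\}}ds=m$. By Theorem 5, the relative entropy on $\mathcal G_m=\bigvee_t\mathcal F_{\tau_m\wedge t}$ is at most $C(1+m)$, so $\mathbb P\ll\mathbb P'$ there. The implication follows because $A\cap\{\tau_m=\infty\}\in\mathcal G_m$ and $\{e\to0\}\subset\bigcup_m\{\tau_m=\infty\}$.

A consistent estimator would converge almost surely under both laws along some sequence of times. The event that it converges to the value at $p$ contradicts the implication.

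For the last claim take $A=\{y(t)/2t\to\ell_{\bar n}(p)\}$. Convergence to the target under $q$ would force the different limit $\ell_{\bar n}(q)$. ∎

### D. Optimal Convergence Property

**Theorem 7.** Let $\Theta$ be a compact set of models satisfying (L).

1. Every uniformly good controller satisfies, for every $p\in\Theta$,
$$\limsup_{t\to\infty}t\,\bar e_p(t)\ \ge\ \liminf_{T\to\infty}\frac{R_p(T)}{\log T}\ \ge\ \kappa(p).$$
2. The controller of Section III-A is uniformly good, and for every $p\in\Theta$,
$$\limsup_{t\to\infty}t\,\bar e_p(t)=\lim_{T\to\infty}\frac{R_p(T)}{\log T}=\kappa(p)<\infty .$$
3. If $p$ has a lossy alias, then $\kappa(p)>0$. If $p$ has no alias, then $\kappa(p)=0$ and this controller keeps $R_p(T)$ bounded.

*Proof.* 1) The first inequality follows by integration. For the second, regard the controller on $[0,T]$ as an experiment $\pi$.

For every $q\in\Theta$ we have $|y(T)-2T\ell_{\bar n}(q)|\le|w(T)|+C\int_0^Te\,dt$. By the Markov and Chebyshev inequalities, the event $|y(T)/2T-\ell_{\bar n}(q)|\ge\Delta/2$ has probability at most $C(1+R_q(T))/T\le T^{-1+o(1)}$ under $q$. This is uniform in $q$ and the initial state.

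Hence $A=\{|y(T)/2T-\ell_{\bar n}(p)|<\Delta/2\}$ has probability $1-o(1)$ under $p$, and at most $T^{-1+o(1)}$ under every alias. By (1), $I_p(\pi)\ge(1-o(1))\log T$. Since $c_p(\pi)\le R_p(T)$, the claim follows from (4).

2) Let $\delta_k$ be the mean infidelity at time $t_k+k^9$, given $\xi$. It stays constant until $t_{k+1}$. Since $\lambda_k=(k+4)^2-(k+3)^2+1$, inequality (7) gives
$$\delta_k=o\big(\exp(-(k+4)^2)\big)$$
uniformly in $\xi$, $p$ and $\rho(0)$. As $t_{k+1}\le\exp((k+3)^2)$, we get $t_{k+1}\delta_k\le\exp(-2k)$ for large $k$. The periods between stages therefore contribute $o(1/t)$ to $\bar e_p(t)$.

During stage $k$, by (F1), the mean infidelity differs by at most $2\sqrt{\delta_{k-1}}$ from that of the stage started at $\Pi_{\bar n}$. The latter does not depend on $\xi$.

The density of $t_k$ at $s$ is $\varphi(\sqrt{\log s}-k)/(2s\sqrt{\log s})$. Stage $k$ is active at time $t$ only if $t-k^9\le t_k\le t$. Since $\varphi$ is Lipschitz, averaging over $\xi$ gives
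$$t\,\bar e_p(t)\le o(1)+\sum_{|k-\sqrt{\log t}|\le3}\big(\varphi(\sqrt{\log t}-k)+o(1)\big)\frac{\Gamma_k(p)+2k^9\sqrt{\delta_{k-1}}}{2\sqrt{\log t}} . \tag{9}$$
The integer translates of $\varphi$ sum to one, so Proposition 4.2 yields $\limsup t\,\bar e_p(t)\le\kappa(p)$.

Using $\Gamma_k\le k^9$ in (9) gives $\sup_p\bar e_p(t)=O(\log^4t/t)$. Thus the controller is uniformly good, and part 1 gives the equalities. Finiteness is Proposition 3.

3) A lossy alias gives $I_p(\pi)\le C(1+c_p(\pi))$ for all $\pi$, by Theorem 5. Hence $\kappa(p)\ge1/C$. Without aliases, $\kappa(p)=0$ by definition. In that case $\Gamma_k(p)$, $k^9\sqrt{\delta_{k-1}}$ and $t_{k+1}\delta_k$ are all summable, so $R_p$ is bounded. ∎

We now remove the prior bounds. Let $\mathcal M$ be the set of all models with $d=1$ and $\ell_0>\dots>\ell_{N-1}$. Put $\Delta_p=\min_j(\ell_j-\ell_{j+1})$ and $D_p=\max_j|\ell_j-\ell_{\bar n}|$.

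**Theorem 8.** There is a controller, depending only on $N$, $\bar n$ and $\bar u$, that is uniformly good on every compact subset of $\mathcal M$ and satisfies, for all $p\in\mathcal M$,
$$\limsup_{t\to\infty}t\,\bar e_p(t)\le K(p):=\begin{cases}1/(2\Delta_p^2),&N=2,\\ (N-1)/\Delta_p^2,&N\ge3.\end{cases}$$
Every controller that is uniformly good on all compact subsets of $\mathcal M$ has $\liminf_TR_p(T)/\log T\ge1/(2D_p^2)$ for all $p\in\mathcal M$. For $N=2$ the two constants coincide.

*Proof.* Given an alias $(q,n)$, map each signal of $p$ to the nearest signal of $q$, breaking ties upward. This map is monotone and sends level $\bar n$ to level $n\ne\bar n$, so it is not injective. Two signals of $p$ share an image, which gives
$$\sum_{j\ne\bar n}\mathrm{dist}(\ell_j(p),\Lambda(q))^2\ge\Delta_p^2/2 .$$
For $N=2$ the sum equals $\Delta_p^2$. By Proposition 3, $\kappa\le K$ on every compact subset of $\mathcal M$.

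The set $\mathcal M$ is open in a finite-dimensional space. Choose increasing compact sets $\Theta_r$ whose interiors cover it. Since $K$ is continuous, Proposition 4 and compactness give strictly increasing integers $k_r$ with the following property. For $k\ge k_r$, stage $k$ designed for $\Theta_r$ satisfies (7) and $\Gamma_k\le2k(K+1/r)$ throughout $\Theta_r$.

Use this stage for $k_r\le k<k_{r+1}$, with the schedule (5). The proof of (9) applies on every compact subset and gives the upper bound and uniform goodness.

For the lower bound, fix $n\ne\bar n$ and $0<\epsilon<1$. Let $q$ have $H_0=0$, control Hamiltonian $\epsilon H_1(p)$, signals $\ell_{\bar n}(p)+\epsilon(n-j)$, and $\nu_j=j$. Apply Lemma 10 of the Appendix with control Hamiltonian $H_1(p)$, input $\epsilon u$ and drift $b=2(x-\ell_{\bar n}(p))$. Since $\frac12|b|^2\le2D_p^2e$, Lemma 9 gives
$$D(\mathbb P^\pi_{p,\bar n}\|\mathbb P^\pi_{q,n})\le(2D_p^2+C\epsilon^2)\,c_p(\pi)+C,$$
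with $C$ independent of $\epsilon$ and $\pi$. Apply Theorem 7.1 to $\{p,q\}$ and let $\epsilon\to0$. ∎

## IV. APPLICATION TO ANGULAR MOMENTUM SYSTEMS

The system of [1] has $N=2J+1$, $H_0=\omega J_z$, $H_1=J_y$ and $\ell_j=\theta(J-j)$, where $\theta=\sqrt{\eta M}$. It belongs to $\mathcal M$ and is lossy if $\eta<1$.

For each target, Theorem 8 gives one controller such that, for all $(\omega,M,\eta)$ and all initial states,
$$\mathbb E\,e(t)\le\frac{2J+o(1)}{\eta M\,t}.$$
It follows that $\int_1^\infty e(t)t^{-1/2}dt<\infty$ almost surely, so $\int_0^te\,ds=o(\sqrt t)$ by Kronecker's lemma. For $\bar n\ne J$, the estimate $\hat\theta(t)=y(t)/(2(J-\bar n)t)$ therefore converges to $\theta$ almost surely.

The simulations in [1] use $N=5$, $\bar n=0$ and $(\omega,M,\eta)=(0.5,1,0.9)$. For this $N$ and $\bar n$, let $\Theta$ be any compact parameter set with $\eta<1$. The aliases of a model of strength $\theta$ are the members of $\Theta$ of strength $2\theta$, at level $1$.

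If there are none, our controller has bounded cumulative infidelity. Otherwise, the signal $\ell_1=\theta$ is at distance $\theta$ from the signal set of each alias, and
$$0<\kappa\le\frac1{2\eta M}.$$

Corollary 6 explains why convergence is measured in the mean. Any bounded controller that converges with positive probability at $(0.5,1,0.9)$ fails with positive probability at $(0.5,4,0.9)$, from every initial state with $\rho_{11}>0$. Nor can it support an estimator of $\omega$, $M$ or $\eta$ that is consistent for all parameter values.

## V. CONCLUSION AND FUTURE WORK

For nondegenerate QND systems with bounded control and a compact model set satisfying (L), we showed that the optimal decay of the mean infidelity among uniformly good controllers is $\kappa/t$. A lossy alias makes $\kappa$ positive.

The result is asymptotic, and the list in Lemma 2 comes from a covering argument, so a practical design needs further work. We have not evaluated (4) in closed form in general, nor decided whether it is positive when all aliases have perfect detection.

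## APPENDIX: PROOF OF THEOREM 5

A rapidly oscillating input has little effect, so $\int u^2dt$ does not measure probing. We use instead the filtered input
$$\dot v=u-v,\qquad v(0)=0,$$
which satisfies $|v|\le\bar u$. Lemma 9 shows that $\int v^2dt$ must be paid for in infidelity. Lemma 10 shows that it limits the information gained.

**Lemma 9.** For every model there is $C$ such that, for all controllers, initial states and bounded stopping times,
$$\mathbb E\int_0^\tau(v^2+e^2)\,dt\le C\Big(1+\mathbb E\int_0^\tau e\,dt\Big).$$
For a lossy model, $e$ on the right can be replaced by $1_{\{e\ge\delta\}}$ for some $\delta>0$.

*Proof.* The generator of $(\rho,v)$ is $\mathcal L=\mathcal L_0+u\mathcal D+(u-v)\partial_v$. Here $\mathcal L_0$ is the generator of (2) with $u=0$, and $\mathcal D$ is the derivative along $\mathrm i[H_1,\rho]$. Put $z=(\rho_{j\bar n})_{j\ne\bar n}$. Positivity gives $|z|^2\le e$ and $|\rho_{jm}|\le e$ for $j,m\ne\bar n$. Also $|x-\ell_{\bar n}|\le Ce$.

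The function $g=\mathcal De$ is real-linear in $z$, and
$$\mathcal Dg=a_0+O(|z|+e),\qquad a_0=2\sum_{j\ne\bar n}|(H_1)_{j\bar n}|^2>0 .$$
So $g-a_0v$ has drift $a_0v+O(|z|+e)$ and diffusion coefficient $O(|z|)$. For $V_1=-(g-a_0v)^2$, Young's inequality gives
$$\mathcal LV_1\ge a_0^2v^2-C(|z|^2+e^2). \tag{10}$$
As $V_1$ is bounded, Dynkin's formula proves the first claim.

Now let the model be lossy. The function $V_2=-\mathrm{Tr}\,\rho^2$ satisfies $\mathcal DV_2=0$, and
$$\mathcal L_0|\rho_{jm}|^2=\big(4(\ell_j-x)\cdot(\ell_m-x)-|\nu_j-\nu_m|^2\big)|\rho_{jm}|^2 .$$
Summing over $j,m$ gives
$$\mathcal LV_2\ge c|z|^2-Ce^2. \tag{11}$$

Next let $f=\sum_{j\ne\bar n}\rho_{jj}^2$, for which $\mathcal L_0f=4\sum_{j\ne\bar n}\rho_{jj}^2|\ell_j-x|^2\ge ce^2-Ce^3$. Put $V_3=f-v\mathcal Df+\frac12v^2\mathcal D^2f$. Then
$$\mathcal LV_3=\mathcal L_0f+v(\mathcal Df-\mathcal L_0\mathcal Df)+v^2\big(\tfrac12\mathcal L_0\mathcal D^2f-\mathcal D^2f+\tfrac12u\mathcal D^3f\big).$$

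To estimate these terms, eliminate $\rho_{\bar n\bar n}=1-e$. Give weight 1 to the real coordinates of $z$ and weight 2 to those of $\rho_{jm}$, $j,m\ne\bar n$. A monomial of weight at least $s$ is $O(e^{s/2})$. By (2), $\mathcal L_0$ does not lower weights, and $\mathcal D$ lowers them by at most one. Since $f$ has weight 4,
$$\mathcal LV_3\ge ce^2-C\sqrt e\,(v^2+e^2). \tag{12}$$

Take $V=V_1+C_2V_2+C_3V_3$, choosing first $C_2$ and then $C_3$ large. By (10)–(12), $\mathcal LV\ge(c-C\sqrt e)(v^2+e^2)$. For small $\delta$, this is at least $\frac c2(v^2+e^2)-C1_{\{e\ge\delta\}}$. Dynkin's formula proves the second claim. ∎

**Lemma 10.** Let $\mathbb P'$ be the law of a lossy model with input $u$ and initial state $\rho'$, where $\rho'_{nn}>0$. Put $a=\max_j|\ell_j-\ell_n|$. Let $\mathbb P$ be a law, with the same seed distribution, under which $dy=(2\ell_n+b)dt+dw$ for a bounded progressive process $b$. Then, for every bounded stopping time $\tau$,
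$$D\big(\mathbb P|_{\mathcal F_\tau}\|\mathbb P'|_{\mathcal F_\tau}\big)\le\frac12\mathbb E\int_0^\tau|b|^2dt+C\Big(1+\mathbb E\int_0^\tau(v^2+a^2|b|^2)dt\Big).$$
The constant depends only on $N,d,n,\rho'$, the $\nu_j$, and upper bounds for $\|H_0\|,\|H_1\|,a,|u|,|b|$.

*Proof.* Let $\sigma$ solve (3) with $\mu=\ell_n$, and put $B(t)=y(t)-2\ell_nt$. By Girsanov's theorem, the relative entropy at any bounded stopping time $\tau$ equals
$$\frac12\mathbb E\int_0^\tau|b|^2dt-\mathbb E\log\mathrm{Tr}\,\sigma(\tau). \tag{13}$$
We bound $\sigma$ from below by a rank-one matrix $\psi\psi^*$ that is kept near level $n$.

*Step 1: Vectors dominated by $\sigma$.* Subtract multiples of the identity so that $h_n=(H_1)_{nn}=0$. Let $A_c$ and $K_c$ be the diagonal matrices formed by the $c$-th components of $\ell_j-\ell_n$ and $\nu_j-\nu_n$.

Fix $t_0$ and put $S(t)=\exp(A\cdot(B(t)-B(t_0)))$. By Itô's formula, $\tilde\sigma=S^{-1}\sigma S^{-1}$ solves, path by path,
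$$\dot{\tilde\sigma}=\tilde G\tilde\sigma+\tilde\sigma\tilde G^*+\sum_cK_c\tilde\sigma K_c,\qquad \tilde G=\mathrm iH_0+\mathrm iuS^{-1}H_1S-\sum_c\big(A_c^2+\tfrac12K_c^2\big). \tag{14}$$
For $\alpha\in\mathbb R^d$, let
$$\dot\chi=\big(\tilde G+\mathrm i\alpha\cdot K-\tfrac12|\alpha|^2\big)\chi. \tag{15}$$
Then $\tilde\sigma-\chi\chi^*$ solves (14) with the additional source $\sum_c(K_c+\mathrm i\alpha_c)\chi\chi^*(K_c+\mathrm i\alpha_c)^*\ge0$.

The flow of (14) preserves positivity. Writing $\mathcal E_t=\{\psi:\psi\psi^*\le\sigma(t)\}$, we obtain
$$\chi(t_0)\in\mathcal E_{t_0}\quad\Longrightarrow\quad S(t)\chi(t)\in\mathcal E_t\quad(t\ge t_0).$$
This holds on each path for all $\alpha$, so $\alpha$ may depend on the path. The set $\mathcal E_t$ is the image of the unit ball under $\sqrt{\sigma(t)}$. It is therefore closed under linear combinations whose coefficients have absolute sum at most one.

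Start from the $n$-th column of $\rho'$ divided by $\sqrt{\rho'_{nn}}$. This vector $\psi(0)$ lies in $\mathcal E_0$ by the Cauchy–Schwarz inequality. Define
$$\zeta=(\psi_j/\psi_n)_{j\ne n},\qquad r=((H_1)_{jn})_{j\ne n},\qquad W=|\zeta-\mathrm ivr|^2 .$$

*Step 2: Evolution near level $n$.* While $|\zeta|<R$, with $R\le1$ fixed below, let $\psi=S\chi$ with $\alpha=0$. Let $H_\perp$ be $H_1$ without row and column $n$. Then
$$d\zeta_j=\big(-\gamma_{jn}\zeta_j+\mathrm iu\,(r+H_\perp\zeta-(r^*\zeta)\zeta)_j\big)dt+\zeta_j(\ell_j-\ell_n)\cdot(b\,dt+dw).$$
The term $\mathrm iur$ cancels in $d(\zeta-\mathrm ivr)$, and $\mathrm{Re}(\mathrm i\zeta^*H_\perp\zeta)=0$. Hence the drift of $W$ is at most
$$-\sum_{j\ne n}|\nu_j-\nu_n|^2|\zeta_j|^2+C\big(|\zeta|^3+|v||\zeta|+a|b||\zeta|^2\big).$$
Since the model is lossy, we can fix $R$ so small that
$$\text{drift of }W\le-c|\zeta|^2+C(v^2+a^2|b|^2). \tag{16}$$
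The Hamiltonian does not change $|\psi|$, and $A_c,K_c$ vanish on level $n$. Thus
$$\text{drift of }(-\log|\psi|^2)\le C|\zeta|^2. \tag{17}$$
Both processes have bounded diffusion coefficients.

*Step 3: Restoring the vector.* Whenever $|\zeta|\ge R$, say at time $t_0$, open a window $[t_0,t_0+h]$. Here $h$ is the smaller of a constant $h_*\le1$ and the first $s$ with $|B(t_0+s)-B(t_0)|=1$. In the window, $S$ and $\tilde G$ are bounded. At its start, $|\zeta|\le\max(R,|\zeta(0)|)$, so $|\psi|\le C|\psi_n|$.

Because the model is lossy, we can fix $\alpha_0\in\mathbb R^d$ such that $U=\exp(\mathrm i\alpha_0\cdot K)$ has eigenvalue 1 only on level $n$. Polynomial interpolation gives $\Pi_n=\sum_{m=0}^{N-1}q_mU^m$ for some numbers $q_m$.

Let $\chi_m$ solve (15) from $\psi=\psi(t_0)$ with $\alpha=m\alpha_0/h$. As $\mathrm i\alpha\cdot K$ is skew-Hermitian, Duhamel's formula gives
$$\exp\big(m^2|\alpha_0|^2/2h\big)\chi_m(t_0+h)=U^m\psi+O(h)|\psi| .$$
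By Step 1 and $S\Pi_n=\Pi_n$, the set $\mathcal E_{t_0+h}$ contains a vector of the form
$$\psi(t_0+h):=\frac{\exp(-N^2|\alpha_0|^2/2h)}{\sum_m|q_m|}\big(\Pi_n\psi+O(h)|\psi|\big).$$
This vector is $\mathcal F_{t_0+h}$-measurable. For small $h_*$ it has $|\zeta|\le R/4$, and $-\log|\psi|^2$ has increased by at most $C/h$. We then resume Step 2.

Write $\mathbb E_0$ for expectation given $\mathcal F_{t_0}$, and take $h_*\sup|b|\le1/2$. For $s\le h_*$, the event $h<s$ requires $w$ to move by $1/2$ within time $s$, which has conditional probability at most $Cs^2$. Hence $\mathbb E_0[1/h]\le C$, and $\mathbb E_0h\ge c$ by Jensen's inequality. These two constants depend on $h_*$.

Before the window, $W\ge\frac34R^2-Cv(t_0)^2$. After it, $W\le\frac18R^2+Cv(t_0)^2+Ch_*^2$, since $|\dot v|\le2\bar u$. The constants in these two bounds do not depend on $h_*$. Moreover,
$$\mathbb E_0\int_{t_0}^{t_0+h}v^2dt\ge\big(\tfrac12v(t_0)^2-4\bar u^2h_*^2\big)_+\,\mathbb E_0h .$$
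Fixing $h_*$ small enough therefore gives
$$\mathbb E_0[W(t_0+h)-W(t_0)]\le-\tfrac12R^2+C\,\mathbb E_0\int_{t_0}^{t_0+h}v^2dt. \tag{18}$$

*Step 4: Summation.* Put $\Phi=-\log|\psi|^2+C_1W$ with $C_1$ large. By (16) and (17), its drift outside the windows is at most $C(v^2+a^2|b|^2)$. By (18) and $\mathbb E_0[1/h]\le C$, its conditional mean increment across a window is at most $C\,\mathbb E_0\int_{t_0}^{t_0+h} v^2dt$.

Let $\tau'$ be the end of the window containing $\tau$, or $\tau$ itself if there is none. It is a stopping time with $\tau\le\tau'\le\tau+1$. Since $B$ is continuous, only finitely many windows meet a bounded interval.

Stop at $\tau'$ or at the end of the $m$-th window, whichever comes first, and add the increments of $\Phi$. At that time $-\log\mathrm{Tr}\,\sigma\le\Phi$. The process $\log\mathrm{Tr}\,\sigma$ has bounded Itô coefficients, so letting $m\to\infty$ gives
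$$-\mathbb E\log\mathrm{Tr}\,\sigma(\tau')\le\Phi(0)+C\,\mathbb E\int_0^{\tau'}(v^2+a^2|b|^2)dt .$$
Insert this in (13) at $\tau'$. The relative entropy at $\tau$ is no larger, and the integrals over $[\tau,\tau']$ are bounded by a constant. ∎

To prove Theorem 5, apply Lemma 10 to $q$ with $b=2(x-\ell_{\bar n}(p))$, where $x$ belongs to $p$. Since $|b|\le Ce$, the relative entropy is at most $C(1+\mathbb E\int_0^\tau(v^2+e^2)dt)$. Lemma 9, applied to $p$, gives both assertions. ∎
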